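# Concordance-corrected copula estimation under unknown bivariate censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the copula of two continuous lifetimes, right-censored by an independent pair of times whose joint law is unknown. Let $S$ and $G$ be the joint survival functions of the lifetimes and of the censoring times. We construct an explicit estimator whose copula process converges weakly in $\ell^\infty([0,1]^2)$ if the copula satisfies Segers' smoothness condition and $S\log(1/S)=o(G)$ as $S\to0$. This allows inverse probability weights of infinite variance. With $O$ in place of $o$, there is a model in which no regular estimator converges. If the joint probability of being at risk is positive below the upper endpoints of the lifetimes, the finite-dimensional limits are locally asymptotically minimax, over neighbourhoods that include changes of the remote tails. Under a further condition they attain the efficiency bound at the true law. That condition holds when only one lifetime is censored, and for positively dependent Clayton, Frank, Gumbel and Joe copulas. The estimator is obtained by regressing a pilot estimator on concordance statistics between one lifetime and the other censoring time.

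**Key words:** Copula, bivariate censoring, weak convergence, semiparametric efficiency, concordance, control variates.

# 1 Introduction

A copula describes the dependence between two variables separately from their margins. With complete data it is estimated by the empirical copula of Deheuvels (1979). Weak convergence of the associated process was proved by Fermanian et al. (2004), and under a milder smoothness condition by Segers (2012) and Bücher and Volgushev (2013).

Gribkova and Lopez (2015) extended this theory to censored pairs by weighting the fully observed ones. Their Theorem 3.2 transfers an assumed limit theorem for the weighted distribution function to the copula process on $[0,1]^2$, and their Theorem 4.4 treats smooth versions. They verify the hypotheses, under moment conditions, in three schemes: one censored lifetime, a known censoring copula, and censoring times that differ by an observed amount. They leave open weak convergence for an unrestricted censoring law. Geerdens et al. (2016) give another estimator for univariate and copula censoring.

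For unrestricted independent censoring, the limit theorems we know for the joint survival function concern rectangles on which the probability of being at risk is bounded below. The estimator of Dabrowska (1988) converges there but is in general inefficient (Gill et al., 1995). Van der Laan (1996) obtained efficiency when the censoring times are observed or discrete. Quale et al. (2006) gave a locally efficient estimator based on preliminary estimates of both laws. The recent estimator of Ertefaie et al. (2026) assumes regular conditional hazard densities, converges on a rectangle, and need not be efficient.

We improve the theorem of Gribkova and Lopez in three ways, always under independent censoring and Segers' condition.

* **Censoring scheme.** One estimator serves all censoring laws. No densities are assumed, and the censoring times may have atoms.
* **Tails.** Convergence on the whole square holds if $S\log(1/S)=o(G)$ (Theorem 3.4). This is weaker than the moment conditions used in the three schemes, and $o$ cannot be replaced by $O$ (Theorem 3.5).
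* **Limit.** Under a support condition, the limit is optimal in a local minimax sense, although $G$ may tend to zero. Its covariance is then no larger than that of the weighted estimators. We prove that it is the efficiency bound at the true law under any one of three further conditions, but not in general (Theorem 4.1).

Our pilot estimator uses the reduction to univariate censoring along lines found in Dai and Fu (2012) and Bladt (2026). The correction uses the scores of Gehan (1965), combined as in the concordance test of Oakes (1982). Independence is known to be more than identification requires (Pruitt, 1993), and gaining efficiency from a growing list of moment restrictions is a classical idea (Chamberlain, 1987). Theorem 3.1 shows that, on rectangles, the concordance statistics supply the complete list.

Section 2 gives the model. Section 3 defines the estimator and proves its convergence. Section 4 treats optimality and a smooth version, and Section 5 computes an example. Technical proofs are in the Appendix.

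# 2 Model description and examples

## 2.1 General setup

After a fixed increasing change of time scale, the lifetimes $T=(T_1,T_2)$ lie in $(0,1)^2$ and the censoring times $C=(C_1,C_2)$ in $(0,1]^2$. Throughout, **$T$ and $C$ are independent, and the law $F$ of $T$ has continuous margins $F_1,F_2$.** Its copula is $\mathfrak C$. We observe independent copies $X^{(1)},\dots,X^{(n)}$ of $X=(X_1,X_2)$, where
$$X_j=(Y_j,\delta_j),\qquad Y_j=T_j\wedge C_j,\qquad \delta_j=\mathbb 1\{T_j\le C_j\}.$$
Inequalities between vectors are componentwise. For $t\in\mathbb R^2$ put
$$S(t)=P(T>t),\qquad G(t)=P(C>t),\qquad H(t)=S(t)G(t)=P(Y>t).$$
Let $F_j^{-1}(u)=\inf\{x\in[0,1]:F_j(x)\ge u\}$ and $b_j=F_j^{-1}(1)$.

We write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$, and $\mathbb W$ is the centred Gaussian process with $E[\mathbb Wf\,\mathbb Wg]=\langle f,g\rangle$. The letter $K$ denotes constants.

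**Assumption 1** *For $j=1,2$, $\partial_j\mathfrak C$ exists and is continuous on $\{u\in[0,1]^2:0<u_j<1\}$.*

This is the condition of Segers (2012). We set $\partial_j\mathfrak C=0$ where $u_j\in\{0,1\}$.

**Assumption 2** *As $\eta\downarrow0$,*
$$r(\eta):=\sup_{t:\,0<S(t)\le\eta}\frac{S(t)\log(1/S(t))}{G(t)}\longrightarrow0 .$$

Since $S$ is continuous, moving $t$ in the direction $(1,1)$ shows that $H$ is then bounded away from zero on each set $\{S\ge\eta\}$. The last assumption is used only in Section 4.

**Assumption 3** *$H(t)>0$ for every $t<b$.*

To *stop at* $\tau\in[0,1]^2$ means to replace each of $T_j$ and $C_j$ by $\infty$ when it exceeds $\tau_j$, and $X_j$ by $\infty$ when $Y_j>\tau_j$. Let $\mathcal F_\tau$ be the $\sigma$-field of the stopped observation. Given $C$, the observation says that $T$ lies in a point, half-line or quadrant, and this set is determined by the observation alone. Hence, for integrable $h$,
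$$E[h(T)\mid X,C]=E[h(T)\mid X],\qquad E[h(T)\mid\mathcal F_\tau,C]=E[h(T)\mid\mathcal F_\tau].\tag{2.1}$$
In other words, $T$ and $C$ are conditionally independent given the observation, stopped or not.

## 2.2 Examples

Let $S_j,G_j$ be the marginal survival functions. In this subsection take $G_j$ continuous on $[0,1)$, and put $L_j(x)=\int_0^xS_j^{-1}\,d(1/G_j)$. Gribkova and Lopez (2015, Section 4.2) control their weights through moments of $L_j^{1/2+\varepsilon}$, where one may take $0<\varepsilon<1/2$. We check that these conditions imply
$$S^\gamma\le KG\quad\text{for some }\gamma<1,\tag{2.2}$$
which is stronger than Assumption 2.

**Example 1: one censored lifetime.** Here $C_2=1$. Our independence assumption is slightly stronger than the one used by Stute (1996) for this scheme. If $EL_1(T_1)^{1/2+\varepsilon}<\infty$, Markov's inequality gives $L_1\le KS_1^{-1-\gamma}$ with $\gamma\in(0,1)$. Therefore $1/G_1=1+S_1L_1+\int_0^\cdot L_1\,dF_1\le KS_1^{-\gamma}$.

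**Example 2: known censoring copula.** One assumes $G\ge G_1^{\alpha_1}G_2^{\alpha_2}$ with $\alpha_j\ge1$, and $F$-integrability of $G_jL_j^{1/2+\varepsilon}G_1^{-\alpha_1}G_2^{-\alpha_2}$ for $j=1,2$. Example 1 gives $S_j\le KG_j$, so $G_j^{-2}\le K(1+L_j)$. The integrands are nondecreasing. For small $G$, Markov's inequality therefore gives
$$S/G\le K(G_1\wedge G_2)^{2\varepsilon}\le KG^{2\varepsilon/(\alpha_1+\alpha_2)}.$$

**Example 3: observed gap.** On the original scale $C_2=C_1+e$, and we take $T,C_1,e$ independent. The condition of Example 1 is imposed on $A=\max(T_1,T_2-e)$. Let $e_0$ be a median of $e$ and $a=\max(t_1,t_2-e_0)$. Then $S(t)\le2P(A>a)$ and $G_1(a)\le2G(t)$, which gives (2.2).

The weights $\delta_1\delta_2/G(T)$ of these schemes have second moment $\int dF/G$. Assumption 2 does not require it to be finite. For instance, take $S(t)=(1-t_1-t_2)_+^2$ on $[0,1]^2$ and $G=S^\gamma$ with $1/2\le\gamma<1$.

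# 3 Corrected nonparametric copula estimator

## 3.1 Definition of the estimator

**Pilot.** For $t\in\mathbb R^2$ let $T^t=\min_j(T_j-t_j)$, and define $C^t$ and $Y^t$ likewise. Then $Y^t=T^t\wedge C^t$. The indicator $\delta^t=\mathbb 1\{T^t\le C^t\}$ is observed: it equals one exactly when an uncensored coordinate attains the minimum $Y^t$. Put
$$R_t(x)=P(Y^t\ge x),\qquad N_t(dx)=P(Y^t\in dx,\delta^t=1),\qquad \Lambda(t)=\int_{x\le0}\frac{N_t(dx)}{R_t(x)}.$$
As $T^t$ is continuous, $S(t)=e^{-\Lambda(t)}$ when $H(t)>0$. A subscript $n$ marks empirical versions. The pilot is $\tilde S_n=e^{-\Lambda_n}$, and its influence function is
$$\xi_t(X)=-S(t)\left\{\frac{\delta^t\mathbb 1\{Y^t\le0\}}{R_t(Y^t)}-\int_{x\le0}\frac{\mathbb 1\{Y^t\ge x\}}{R_t(x)^2}N_t(dx)\right\}.$$
We set $\xi_t=0$ if $H(t)=0$. If $H(t)>0$, then $\xi_t$ is bounded and $\mathcal F_t$-measurable. The usual Kaplan–Meier identities for $(T^t,C^t)$ give
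$$E[\xi_t\mid T]=\mathbb 1\{T>t\}-S(t),\qquad E[\xi_t\mid C]=0,\qquad \|\xi_t\|^2=S(t)^2\!\int_{x\le0}\!\frac{dN_t}{R_t^2}\le\frac{S(t)}{G(t)}.\tag{3.1}$$
Let $\hat\xi_t$ be $\xi_t$ with $S,R_t,N_t$ replaced by $\tilde S_n,R_{n,t},N_{n,t}$.

**Concordance statistics.** For independent observations $X,X'$, for $e\in\{0,1\}$ and $a\in[0,1]^2$, define
$$\sigma_j^e=\mathbb 1\{\delta_j=e,\,Y_j<Y_j'\}-\mathbb 1\{\delta_j'=e,\,Y_j'<Y_j\},$$
$$k_{a,e}(X,X')=\mathbb 1\{Y\wedge Y'\le a\}\,\sigma_1^e\,\sigma_2^{1-e},\qquad z_{a,e}(x)=Ek_{a,e}(x,X').$$
The kernels $k_{a,e}$ are symmetric. Almost surely,
$$\sigma_j^1=\operatorname{sign}(T_j'-T_j)\mathbb 1\{T_j\wedge T_j'<C_j\wedge C_j'\},$$
and $\sigma_j^0$ is the same expression with $T$ and $C$ interchanged. So $k_{a,e}$ changes sign when $C$ and $C'$ are exchanged, and also when $T$ and $T'$ are exchanged. It follows that
$$E[z_{a,e}\mid T]=E[z_{a,e}\mid C]=0.\tag{3.2}$$

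**Correction.** For $n\ge3$ let $\lambda=1/\log n$, and choose the integer $m$ with $2^m\le\log n<2^{m+1}$. Consider the grid $\{0,2^{-m},\dots,1\}^2$, and let $[t]$ be the largest grid point $\le t$. Let $\mathbf k$ and $\mathbf z$ be the vectors of the $k_{a,e}$ and $z_{a,e}$ with $a$ in the grid. Their dimension is $p=O(\log^2n)$. Put
$$\hat{\mathbf z}_i=\frac1{n-1}\sum_{l\ne i}\mathbf k(X^{(i)},X^{(l)}),\qquad \mathbf U=\frac1n\sum_i\hat{\mathbf z}_i,\qquad\hat\Sigma=\frac1n\sum_i\hat{\mathbf z}_i\hat{\mathbf z}_i^\top,$$
and $\hat{\mathbf c}(t)=n^{-1}\sum_i\hat\xi_t(X^{(i)})\hat{\mathbf z}_i$ if $H_n(t)\ge\lambda$, with $\hat{\mathbf c}(t)=0$ otherwise. The corrected survival estimator is
$$\hat S_n(t)=\tilde S_n(t)-\tfrac12\,\hat{\mathbf c}([t])^\top(\hat\Sigma+\lambda I)^{-1}\mathbf U .$$

For any function $V$ on $[0,1]^2$, let $q_1^V(u_1)=\inf\{x\in[0,1]:1-V(x,0)\ge u_1\}$, with $\inf\emptyset=1$. Define $q_2^V$ symmetrically, and set
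$$\Phi(V)(u)=u_1+u_2-1+V\big(q_1^V(u_1),q_2^V(u_2)\big).$$
Then $\Phi(S)=\mathfrak C$. Our estimator is $\hat{\mathfrak C}_n=\Phi(\hat S_n)$.

## 3.2 The span of the concordance statistics

Let $\mathcal K$ be the closed linear span of all the $z_{a,e}$, and $\mathcal K_\tau$ that of those with $a\le\tau$. Let $\mathcal A_\tau$ be the set of variables $E[h(T)\mid\mathcal F_\tau]$, where $h$ is a centred square integrable function of $T$ stopped at $\tau$. Define $\mathcal B_\tau$ in the same way from $C$.

**Theorem 3.1** *If $H(\tau)>0$, the spaces $\mathcal A_\tau$, $\mathcal B_\tau$ and $\mathcal K_\tau$ are closed and mutually orthogonal. Their sum is the space of centred elements of $L^2(\mathcal F_\tau)$.*

The proof is in Section 6.1. Let $\Pi$ be the orthogonal projection on $\mathcal K$, and put $D_t=\xi_t-\Pi\xi_t$.

## 3.3 Weak convergence of the copula process

In the next two lemmas, which are proved in the Appendix, $\mathcal T$ is either $[0,1]^2$ (the *global case*) or $[0,\tau]$ with $H(\tau)>0$ (the *local case*). Correspondingly, $\mathcal U$ is $[0,1]^2$ or a rectangle $[0,a]$ with $a_j<F_j(\tau_j)$. In the local case Assumption 1 is needed only at points $u<(F_1(\tau_1),F_2(\tau_2))$.

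**Lemma 3.2** *In the global case suppose that Assumption 2 holds. Then $\sqrt n(\tilde S_n-S)$ converges weakly in $\ell^\infty(\mathcal T)$ to a version of $(\mathbb W\xi_t)$ with continuous paths. At each $t\in\mathcal T$ it equals $\mathbb G_n\xi_t+o_P(1)$.*

With $q_j=F_j^{-1}(u_j)$, define
$$\dot\Phi g(u)=g(q_1,q_2)-\{1-\partial_1\mathfrak C(u)\}g(q_1,0)-\{1-\partial_2\mathfrak C(u)\}g(0,q_2).$$

**Lemma 3.3** *Suppose that Assumption 1 holds. Let $g(t)=\bar g(F_1(t_1),F_2(t_2))$ on $\mathcal T$, with $\bar g$ continuous, and let $g$ vanish at the origin and where $S=0$. If $g_n\to g$ uniformly on $\mathcal T$, then*
$$\sqrt n\{\Phi(S+n^{-1/2}g_n)-\mathfrak C\}\to\dot\Phi g$$
*uniformly on $\mathcal U$, and $\dot\Phi g$ is continuous.*

Let $\psi_u=(\dot\Phi D)(u)$, $\mathbb Z(u)=\mathbb W\psi_u$ and $\mathbb Z_n=\sqrt n(\hat{\mathfrak C}_n-\mathfrak C)$.

**Theorem 3.4** *Suppose that Assumption 1 holds.*

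1. *Under Assumption 2, $\mathbb Z_n\rightsquigarrow\mathbb Z$ in $\ell^\infty([0,1]^2)$.*
2. *Without any tail condition, $\mathbb Z_n\rightsquigarrow\mathbb Z$ in $\ell^\infty([0,a])$ whenever $H(\tau)>0$ and $a_j<F_j(\tau_j)$ for $j=1,2$.*

*In both cases $\mathbb Z$ has continuous paths, and $\mathbb Z_n(u)=\mathbb G_n\psi_u+o_P(1)$ at each point of the index set.*

**Proof.** *Step 1: the population regression.* Put $\Sigma=P\mathbf z\mathbf z^\top$ and
$$\Pi_nf=\mathbf z^\top(\Sigma+\lambda I)^{-1}P(f\mathbf z).$$
This operator is a contraction of $L^2$ and vanishes on $\mathcal K^\perp$. Its coefficient vector minimises $\|f-\beta^\top\mathbf z\|^2+\lambda|\beta|^2$. So if $f$ is a fixed finite combination of $z_{a,e}$ with dyadic $a$, then $\|f-\Pi_nf\|^2=O(\lambda)$. Such $f$ are dense in $\mathcal K$, as one sees by approximating $a$ from above. Hence $\Pi_nf\to\Pi f$ for every $f$.

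*Step 2: estimation of the coefficients.* Write $\tilde O(\cdot)$ for $O_P(\cdot)$ up to a power of $\log n$. Hoeffding's inequality and a union bound show that $\max_i|\hat{\mathbf z}_i-\mathbf z(X^{(i)})|$, $\hat\Sigma-\Sigma$ and $\mathbb P_n\mathbf z$ are $\tilde O(n^{-1/2})$. The Hoeffding decomposition gives $\mathbf U=2\mathbb P_n\mathbf z+\tilde O(n^{-1})$.

By (6.2) below with $v=1$, the functions $H$ and $R_t$ and the distribution function of $N_t$ are estimated with uniform error $O_P(n^{-1/2})$. Thus, with probability tending to one, $H_n(t)\ge\lambda$ implies $H(t)\ge\lambda/2$. Over grid points with $H(t)\ge\lambda/2$ we have $|\xi_t|\le K\lambda^{-2}$, and integration by parts gives $\|\hat\xi_t-\xi_t\|_\infty=\tilde O(n^{-1/2})$. Therefore $\hat{\mathbf c}(t)-P(\xi_t\mathbf z)=\tilde O(n^{-1/2})$, uniformly over grid points with $H_n(t)\ge\lambda$. Both regularised inverses have norm at most $\log n$. We conclude that, uniformly in $t$,
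$$\sqrt n(\hat S_n-\tilde S_n)(t)=-\mathbb 1\{H_n([t])\ge\lambda\}\,\mathbb G_n\Pi_n\xi_{[t]}+o_P(1).\tag{3.3}$$

*Step 3: equicontinuity of the correction.* The coordinates of $\mathbf z$ are bounded by one. Yurinskii's coupling (Pollard, 2002, Section 10.4) gives, for each $n$, a copy of $\mathbb W\mathbf z$ such that
$$P(|\mathbb G_n\mathbf z-\mathbb W\mathbf z|>3\epsilon)\le KB(1+|\log B|/p),\qquad B=p^{5/2}n^{-1/2}\epsilon^{-3}.$$
Take $\epsilon=n^{-1/7}$. Since $\sup_{\mathcal T}\|\xi_t\|<\infty$, we get $\sup_{\mathcal T}|\mathbb G_n\Pi_n\xi_t-\mathbb W\Pi_n\xi_t|=o_P(1)$. As $\Pi_n$ is a contraction, the Sudakov–Fernique inequality, applied to the processes indexed by pairs $(s,t)\in\mathcal T^2$, gives
$$E\sup_{|s-t|\le\rho}|\mathbb W\Pi_n(\xi_s-\xi_t)|\le E\sup_{|s-t|\le\rho}|\mathbb W(\xi_s-\xi_t)|.$$
The right side tends to zero with $\rho$, by Lemma 3.2 and the integrability of Gaussian suprema. So $t\mapsto\mathbb G_n\Pi_n\xi_t$ is asymptotically equicontinuous.

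In the local case the indicator in (3.3) equals one on all of $\mathcal T$ with probability tending to one. In the global case, with probability tending to one, it vanishes only where $H([t])\le2\lambda$. At such points $S([t])\to0$ uniformly. By compactness they are within $o(1)$ of $\{S=0\}$, where $\xi=0$. In both cases equicontinuity lets us replace the right side of (3.3) by $-\mathbb G_n\Pi_n\xi_t+o_P(1)$.

By Step 1 and Lemma 3.2, $\sqrt n(\hat S_n-S)(t)=\mathbb G_nD_t+o_P(1)$ at each $t$. Moreover this process converges in $\ell^\infty(\mathcal T)$ to a continuous version of $(\mathbb WD_t)$.

*Step 4: passage to the copula.* Let $s,t\in\mathcal T$ satisfy $F_j(s_j)=F_j(t_j)$ for $j=1,2$. If $S(t)=0$, then $D_s=D_t=0$. Otherwise $H(s\vee t)>0$, and by (3.1) the difference $\xi_s-\xi_t$ is orthogonal to $\mathcal A_{s\vee t}$ and $\mathcal B_{s\vee t}$. Theorem 3.1 places it in $\mathcal K$, so again $D_s=D_t$.

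Applying this to a countable dense set of such pairs shows that almost every path of $\mathbb WD$ has the form $\bar g(F_1,F_2)$. The function $\bar g$ is continuous by compactness. The path vanishes at the origin and where $S=0$. Lemma 3.3 and the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) now give $\mathbb Z_n=\dot\Phi\{\sqrt n(\hat S_n-S)\}+o_P(1)$ uniformly on $\mathcal U$. ■

## 3.4 Sharpness of the tail condition

For a bounded $h$ with $Eh(T)=0$, let $dF_{n,h}=(1+n^{-1/2}h)\,dF$, with copula $\mathfrak C_{n,h}$. We keep the censoring law fixed, so competing estimators may use it. These submodels are locally asymptotically normal with scores $E[h(T)\mid X]$. Let $\mathcal A$ be the closure of the set of scores.

Put $g_h(t)=E[h(T)\mathbb 1\{T>t\}]$. By Lemma 3.3, (3.1) and (3.2), at every $u$ with $H(q_1,q_2)>0$,
$$\sqrt n(\mathfrak C_{n,h}-\mathfrak C)(u)\to\dot\Phi g_h(u)=\langle\psi_u,E[h(T)\mid X]\rangle.\tag{3.4}$$
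An estimator $\mathfrak C_n^*$ is *regular* if, under $F_{n,h}$, $\sqrt n(\mathfrak C_n^*-\mathfrak C_{n,h})$ converges weakly to a tight limit that does not depend on $h$. By (3.4) and Le Cam's third lemma, $\hat{\mathfrak C}_n$ is regular in the spaces of Theorem 3.4.

**Theorem 3.5** *There is a model satisfying Assumption 1 and $G=S\{1+\frac14\log(1/S)\}$ in which no estimator of $\mathfrak C$ is regular in $\ell^\infty([0,1]^2)$.*

**Proof.** Let $T$ be uniform on the triangle $\{t>0:t_1+t_2<1\}$. Let $C$ have density $\frac12-\log(1-t_1-t_2)$ on the same triangle. Then $S=(1-t_1-t_2)_+^2$ on $[0,1]^2$, and $G$ is as stated. The copula
$$\mathfrak C(u)=u_1+u_2-1+(\sqrt{1-u_1}+\sqrt{1-u_2}-1)_+^2$$
satisfies Assumption 1. Since $\|\xi_t\|^2\le S/G\le1$, the derivative $\dot\Phi g_h\in\ell^\infty([0,1]^2)$ is a continuous linear function of the score. Let $\psi_u^*\in\mathcal A$ represent its value at $u$.

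Suppose that a regular estimator exists. The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) then makes $(\mathbb W\psi_u^*)$ tight in $\ell^\infty([0,1]^2)$. By Sudakov's minoration (Ledoux and Talagrand, 1991, Corollary 3.19), the $L^2$ covering numbers $\mathsf N(\epsilon)$ of $\{\psi_u^*\}$ satisfy
$$\epsilon^2\log\mathsf N(\epsilon)\to0\qquad(\epsilon\downarrow0).\tag{3.5}$$

Fix an integer $M$. For $0\le i<M$ let $Q_i$ be the open square of side $1/(2M)$ with lower corner $c^i=(i/M,(M-1-i)/M)$. It lies in the triangle. Let $t^i$ be its centre, $u^i=(F_1(t_1^i),F_2(t_2^i))$, and
$$h_i(t)=\mathbb 1_{Q_i}(t)\operatorname{sign}(t_1-t_1^i)\operatorname{sign}(t_2-t_2^i).$$
The function $g_{h_i}$ vanishes outside $Q_i$, and $\dot\Phi g_{h_i}(u^l)=\mathbb 1\{i=l\}/(8M^2)$.

Since $h_i$ integrates to zero in each coordinate, $E[h_i(T)\mid X,C]=0$ unless $C>c^i$. By (2.1) and Jensen's inequality,
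$$\|E[h_i(T)\mid X]\|^2\le G(c^i)P(T\in Q_i)=\frac{1+\frac12\log M}{2M^4}.$$
The Cauchy–Schwarz inequality now gives $\|\psi^*_{u^i}-\psi^*_{u^l}\|^2\ge1/(32+16\log M)$ for $i\ne l$. These $M$ separated points contradict (3.5) as $M\to\infty$. ■

The theorem shows that the order $S\log(1/S)$ cannot be lowered over the class of all models. It does not say that Assumption 2 is necessary in each particular model.

# 4 Optimality and smoothing

## 4.1 Optimality of the limit

Theorem 3.1 identifies the efficient influence function for stopped data. Passing to the full data takes an additional argument, because the bounds in its proof deteriorate as $H(\tau)\to0$.

For $\tau<b$, let $V_1,V_2$ be continuous variables with $V_j\in(\tau_j,1)$, independent of each other and of $(T,C)$. Put $T_j'=T_j$ if $T_j\le\tau_j$, and $T_j'=V_j$ otherwise. Let $F^\tau$ be the law of $T'$. Whatever the laws of the $V_j$, $F^\tau\to F$ in total variation as $\tau\uparrow b$.

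Fix finitely many points of $(0,1)^2$. Let $\ell$ be a bounded, continuous, nonnegative loss function of the errors at these points, with symmetric convex sublevel sets. The local minimax risk of an estimator $\mathfrak C_n^*$ at $F$ is
$$\mathcal R(F)=\sup_I\liminf_{n\to\infty}\max_{h\in I}E_{F_{n,h}}\,\ell\big(\sqrt n(\mathfrak C_n^*-\mathfrak C_{n,h})\big),$$
where $I$ ranges over finite sets of bounded centred functions.

We call influence functions $\zeta_u$ *of weighted type* if $E[\zeta_u\mid T]=E[\psi_u\mid T]$ and
$$\zeta_u=\delta_1\delta_2f_u(T)/G(T)-Ef_u(T)+w_u .$$
Here $f_u$ is bounded, and $w_u$ is an $L^2$ limit of bounded functions of $(X,C)$ with mean zero given $T$. By (3.1) and (3.2), $E[\psi_u\mid T]$ is the influence function of the uncensored empirical copula.

**Theorem 4.1** *Suppose that Assumptions 1 and 3 hold.*

1. *Every estimator satisfies $\liminf_{\tau\uparrow b}\mathcal R(F^\tau)\ge E\ell(\mathbb Z)$. For $\hat{\mathfrak C}_n$,*
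$$\mathcal R(F)=\lim_{\tau\uparrow b}\mathcal R(F^\tau)=E\ell(\mathbb Z).$$
2. *Suppose that one of the following holds:*

   *(a) the law of $C$ is carried by a totally ordered set;*

   *(b) $P(C\not\le\tau)\le KG(\tau)$ along a sequence $\tau\uparrow b$;*

   *(c) $F^\tau\le KF$ as measures, along a sequence $\tau\uparrow b$ and for some laws of the $V_j$.*

   *Then $\psi_u$ is the efficient influence function of $\mathfrak C(u)$ at $F$, for every $u\in(0,1)^2$. The limit of any regular estimator is distributed as $\mathbb Z$ plus an independent term.*
3. *If $\int dF/G<\infty$ and the $\zeta_u$ are of weighted type, the kernel $\langle\zeta_u,\zeta_{u'}\rangle-\langle\psi_u,\psi_{u'}\rangle$ on $(0,1)^2$ is positive semidefinite.*

The proof is in Section 6.4. Parts 1 and 2 do not use Assumption 2.

**Examples 1 to 3 (continued).** The representations of Stute (1996), Lopez and Saint-Pierre (2012) and Gribkova et al. (2013) lead to influence functions of weighted type. In them $w_u$ is a sum of integrals of deterministic functions against censoring martingales, and truncating the integrands gives the bounded approximations. So part 3 applies to the estimators of Gribkova and Lopez, although these use extra information on $C$. Condition (a) covers Example 1 and a common censoring time. Condition (b) holds, in particular, when $G$ is bounded below on $\{t<b\}$.

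Condition (c) does not involve the censoring law. It holds if $\mathfrak C$ has a density bounded above and away from zero: give $V_j$ the law of $T_j$ conditional on $T_j>\tau_j$.

It also holds if $\mathfrak C(u)=\varphi(\varphi^{-1}(u_1)+\varphi^{-1}(u_2))$, where $\varphi$ is completely monotone and $\varphi''(x)\sim c_0x^{-\alpha}$ as $x\downarrow0$, with $c_0>0$ and $0\le\alpha<2$. Indeed, the variables $\varphi^{-1}(F_j(T_j))$ have joint density $\varphi''(x+y)$. Redraw their values below $\eta$ uniformly on $(0,\eta)$. As $\varphi''$ is decreasing and log-convex, $dF^\tau/dF$ is at most $\varphi''(\eta)/\varphi''(2\eta)$ where one coordinate is redrawn. Where both are redrawn it is at most
$$\frac{1}{\eta^2\varphi''(2\eta)}\int_0^{2\eta}x\varphi''(x)\,dx .$$
Both bounds stay finite as $\eta\to0$.

This covers, with positive dependence, all five families in Table 1 of Gribkova and Lopez (2015). One has $\alpha=0$ for Clayton, Frank and Nelsen 4.2.20, and $\alpha=2-1/\theta$ for Gumbel and Joe with $\theta>1$.

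## 4.2 A smooth estimator

The function $\hat{\mathfrak C}_n$ need not be a copula. The Bernstein polynomial of a copula is again a copula (Sancetta and Satchell, 2004). Among these polynomials of degree $n^2$, choose $\check{\mathfrak C}_n$ to minimise the uniform distance to $\hat{\mathfrak C}_n$, up to $1/n$.

**Corollary 4.2** *Suppose that Assumptions 1 to 3 hold, together with (a), (b), (c) or $\int dF/G<\infty$. Then $\sqrt n(\check{\mathfrak C}_n-\mathfrak C)\rightsquigarrow\mathbb Z$ in $\ell^\infty([0,1]^2)$.*

**Proof.** Let $\mathcal L$ be the uniform closure of the linear space $\{\dot\Phi g_h:h\text{ bounded and centred}\}$. Each covariance function $u\mapsto\langle\psi_{u'},\psi_u\rangle$ belongs to $\mathcal L$. Under (a), (b) or (c) this follows from (3.4), since $\psi_{u'}\in\mathcal A$ and $\sup_u\|\psi_u\|<\infty$. If $\int dF/G<\infty$, it follows from (6.5) below and $|E[\psi_u\mid T]|\le3$. (On the boundary of the square, $\psi_u$ and $\dot\Phi g_h$ vanish.) A centred continuous Gaussian process lies almost surely in the closed span of its covariance functions, so $\mathbb Z\in\mathcal L$.

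Let $d_n(f)=\inf\|f-\sqrt n(\mathfrak C'-\mathfrak C)\|_\infty$, the infimum being over all copulas $\mathfrak C'$. These maps are 1-Lipschitz. Taking $\mathfrak C'=\mathfrak C_{n,h}$ and using Lemma 3.3 shows that they tend to zero on $\mathcal L$. The extended continuous mapping theorem gives $d_n(\mathbb Z_n)=o_P(1)$.

By the Lipschitz property, a copula is within $1/n$ of its Bernstein polynomial of degree $n^2$. Hence $\sqrt n\|\check{\mathfrak C}_n-\hat{\mathfrak C}_n\|_\infty\le d_n(\mathbb Z_n)+2n^{-1/2}$. ■

# 5 An explicit comparison

Let $T_1,T_2$ be independent and $G=S_1^{\gamma_1}S_2^{\gamma_2}$, with $0\le\gamma_j<1$. Assumptions 1 to 3 and condition (c) hold. The product $\xi_{(q_1,0)}\xi_{(0,q_2)}$ of the two Kaplan–Meier influence functions belongs to $\mathcal A$, because conditional expectations given $X$ factorise. It has the same conditional mean given $T$ as $\psi_u\in\mathcal A$, so the two are equal. By (3.1),
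$$\operatorname{Var}\mathbb Z(u)=\prod_{j=1}^2\frac{(1-u_j)^{1-\gamma_j}-(1-u_j)^2}{1+\gamma_j}.$$

Take $\gamma_1=\gamma$ and $\gamma_2=0$, which is Example 1. By the representation of Stute (1996), the estimator of Gribkova and Lopez has influence function
$$\frac{\delta_1}{G_1(T_1)}\prod_{j=1}^2\big(\mathbb 1\{F_j(T_j)\le u_j\}-u_j\big).$$
At $u=(\frac12,\frac12)$ its variance and ours are respectively
$$\frac1{16(1-\gamma)}\qquad\text{and}\qquad\frac{2^{1+\gamma}-1}{16(1+\gamma)}<\frac3{32}.$$
Their ratio is unbounded as the censoring rate $\gamma/(1+\gamma)$ approaches one half. This comparison is asymptotic. We have not studied the choice of $m$ and $\lambda$ in finite samples.

# 6 Appendix

## 6.1 Proof of Theorem 3.1

All variables in this subsection are stopped at $\tau$. We begin with a univariate lemma, a variant of the hazard calculus of Efron and Johnstone (1990).

**Lemma 6.1** *Let $T,C$ be independent real variables with $P(T=C)=0$ before stopping, and suppose $G(\tau)=P(C>\tau)>0$. Let $w$ be a square integrable function of the stopped observation with $E[w\mid T]=0$. On $J=\{y\le\tau:P(T>y)>0\}$ put*
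$$\mu(y)=E[w\mid Y>y],\qquad\beta(y)=w(y,0)-\mu(y).$$
*Then $Ew^2\le4G(\tau)^{-2}\int_J\beta^2\,dP_C$. If also $P(T>\tau)>0$ and $E[w\mid C]=0$, then $w=0$.*

**Proof.** Put $\phi(y)=\int_{c\le y}w(c,0)P_C(dc)$. The condition $E[w\mid T]=0$ says that $w=-(\phi/G)(Y\wedge\tau)$ almost surely outside $\{\delta=0,Y\le\tau\}$. For $y\in J$,
$$0=E[w;T>y]=P(T>y)\{\phi(y)+G(y)\mu(y)\},$$
so $\mu=-\phi/G$ on $J$. The product rule gives $G(y-)\,d\mu(y)=-\beta(y)P_C(dy)$. Hence $\sup_J|\mu|\le G(\tau)^{-1}\int_J|\beta|\,dP_C$.

Almost surely, $Y\wedge\tau$ either lies in $J$ or is the right endpoint of $J$ and not an atom of $C$. Thus $|w|\le\sup_J|\mu|+|\beta(C)|\mathbb 1_J(C)$, which proves the bound.

We have also shown that $w=\mu(Y)$ on $\{\delta=1,Y\in J\}$. Under the extra hypotheses, this statement with $T$ and $C$ interchanged gives $\beta=0$ almost everywhere, so $w=0$. ■

*Orthogonality and closedness.* By (2.1), $E\{E[h(T)\mid X]\,E[\tilde h(C)\mid X]\}=E[h(T)\tilde h(C)]=0$ for centred $h,\tilde h$. Orthogonality to $\mathcal K_\tau$ is (3.2), and $z_{a,e}$ is $\mathcal F_\tau$-measurable for $a\le\tau$.

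On $\{C>\tau\}$ we have $E[h(T)\mid X]=h(T)$. So $\|E[h(T)\mid X]\|^2\ge G(\tau)\|h\|^2$, and $\mathcal A_\tau$ is closed. The same argument on $\{T>\tau\}$ applies to $\mathcal B_\tau$.

It remains to show that a centred $v\perp\mathcal K_\tau$ lies in $\mathcal A_\tau+\mathcal B_\tau$.

*Step 1: reduction.* By the last part of Lemma 6.1 and closedness, every centred square integrable function of $X_1$ has the form $E[h(T_1)+\tilde h(C_1)\mid X_1]$. After subtracting an element of $\mathcal A_\tau+\mathcal B_\tau$, we may therefore assume $E[v\mid X_1]=0$.

Let $\Omega_e=\{Y_1>\tau_1\text{ or }\delta_1=e\}$. Consider the spaces
$$\{\mathbb 1_{\Omega_1}E[h(T)\mid X]:E[h\mid T_1]=0\},\qquad\{\mathbb 1_{\Omega_0}E[\tilde h(C)\mid X]:E[\tilde h\mid C_1]=0\}.$$
They are closed, because $\Omega_1\supset\{C>\tau\}$ and $\Omega_0\supset\{T>\tau\}$. Let $h$ and $\tilde h$ give the projections of $v$ on them, and set $w=v-E[h(T)+\tilde h(C)\mid X]$. Then $w\perp\mathcal K_\tau$ and $E[w\mid X_1]=0$.

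Suppose $E[f(T)\mid T_1]=0$. The choice of $h$ and (2.1) give
$$E[w\mathbb 1_{\Omega_1}f(T)]=-E[\mathbb 1_{\Omega_1}\tilde h(C)f(T)]=0,$$
since $\mathbb 1_{\Omega_1}\tilde h(C)$ is a function of $(T_1,C)$. If instead $f$ depends only on $T_1$, then $\mathbb 1_{\Omega_1}f$ is a function of $X_1$, and the expectation is again zero. With the symmetric argument we obtain
$$E[w\mathbb 1_{\Omega_1}\mid T]=0,\qquad E[w\mathbb 1_{\Omega_0}\mid C]=0.\tag{6.1}$$
We shall show that $w=0$. Given $X_1$, the variables $T_2$ and $C_2$ are independent. On $\{Y_1>\tau_1\}$ both identities in (6.1) apply, so $w=0$ there by Lemma 6.1.

*Step 2: the concordance condition.* Let $s\le\tau_1$. Given $X_1=(s,1)$, the variable $C_2$ has law $\nu_s=P(C_2\in\cdot\mid C_1>s)$, and $w$ has mean zero given $T_2$ by (6.1). For almost every $s$, Lemma 6.1 applies to this conditional law. Denote its objects by $J_s,\mu_s,\beta_s$, and put
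$$\bar\beta_s(y)=E[w\mid Y_1>s,X_2=(y,0)]-E[w\mid Y>(s,y)].$$

By symmetry of the kernel, $\langle w,z_{a,1}\rangle=E[\{w(X)+w(X')\}k_{a,1};\sigma_1^1=1]$. Two configurations with $Y\wedge Y'=(s,y)$ contribute:

* with sign $+$: $X_1=(s,1)$, $X_2=(y,0)$ and $Y'>(s,y)$;
* with sign $-$: $X_1=(s,1)$, $Y_2>y$, $Y_1'>s$ and $X_2'=(y,0)$.

Exchanging $C$ and $C'$ maps one to the other. Both therefore induce the measure $\pi(ds,dy)=H(s,y)P(Y\in(ds,dy),\delta=(1,0))$. Taking conditional means in each configuration gives
$$0=\langle w,z_{a,1}\rangle=\int_{[0,a]}\{\beta_s(y)-\bar\beta_s(y)\}\,\pi(ds,dy),\qquad a\le\tau .$$
Since $H\ge H(\tau)>0$, it follows that, for almost every $s$, $\beta_s=\bar\beta_s$ holds $\nu_s$-almost everywhere on $J_s$.

*Step 3: a Gronwall argument.* Let $\Gamma(s)=E[w^2;Y_1>s]$. By Jensen's inequality, each of the two terms of $\bar\beta_s$ has squared $L^2(\nu_s)$ norm at most $\Gamma(s)/H(\tau)$ on $[0,\tau_2]$. Lemma 6.1 then yields
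$$E[w^2\mid X_1=(s,1)]\le\kappa\,\Gamma(s),\qquad\kappa=16H(\tau)^{-3}.$$
Interchanging $T$ and $C$, and using $z_{a,0}$, gives the same bound given $X_1=(s,0)$. Only the absence of ties between lifetimes and censoring times was used, so atoms of $C$ do not affect this symmetry. Hence
$$\Gamma(s)\le\kappa\int_{(s,\tau_1]}\Gamma\,dP_{Y_1}.$$
The probability that $l$ independent copies of $Y_1$ are strictly increasing is at most $1/l!$. Iterating gives $\|w\|^2=\Gamma(0)\le\|w\|^2\kappa^l/l!$ for all $l$, so $w=0$. ■

## 6.2 Proof of Lemma 3.2

Let $\mathcal V$ consist of the sets $\{Y^t\in I\}$ and $\{Y^t\in I,\delta^t=1\}$, where $t\in\mathbb R^2$ and $I$ is an interval. Each is a Boolean combination of a bounded number of half-planes in $Y$ and events $\{\delta_j=1\}$. So $\mathcal V$ is a VC class.

Put $\omega(v)=\sqrt{v\log(e/v)}$. Talagrand's inequality and the moment bound for VC classes (see Giné and Koltchinskii, 2006; bounds of this kind go back to Alexander, 1987) give
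$$P\Big(\sup_{B\in\mathcal V:\,P(B)\le v}|\mathbb G_nB|>Ky\,\omega(v)\Big)\le(v/e)^y,\qquad y\ge1,\quad\frac{\log n}n\le v\le1 .$$
Summing over dyadic $v$, we obtain variables $M_n=O_P(1)$ such that
$$|\mathbb G_nB|\le M_n\,\omega(v)\quad\text{whenever }B\in\mathcal V\text{ and }P(B)\vee\frac{\log n}n\le v\le1.\tag{6.2}$$
Below we drop the index $t$ from $R$ and $N$, and integrals in $x$ are over $x\le0$. Let $f_t=\delta^t\mathbb 1\{Y^t\le0\}/R(Y^t)$. Its level sets $\{f_t>y\}$ belong to $\mathcal V$.

**1. Sets on which $H\ge\eta>0$.** Put $\phi=1/R_n-1/R$. Then
$$\Lambda_n-\Lambda=-\frac{\mathbb P_n\xi_t}{S(t)}+\int\frac{(R_n-R)^2}{R^2R_n}\,dN+\int\phi\,d(N_n-N).$$
Uniformly in $t$, the middle term is $O_P(n^{-1})$, $\|\phi\|_\infty=O_P(n^{-1/2})$, and $\phi$ has total variation $O_P(1)$.

As $N$ has no atoms, we can split $(-\infty,0]$ into $l$ intervals of $N$-measure at most $1/l$. Integration by parts on each interval and (6.2) give
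$$\sqrt n\Big|\int\phi\,d(N_n-N)\Big|\le\{l\|\phi\|_\infty+\operatorname{var}(\phi)\}M_n\,\omega(1/l).$$
Let $n\to\infty$ and then $l\to\infty$. This proves $\sqrt n(\tilde S_n-S)=\mathbb G_n\xi_t+o_P(1)$ uniformly on $\{H\ge\eta\}$.

The corresponding $\xi_t$ lie in a fixed multiple of the closed symmetric convex hull of the indicators of $\mathcal V$. They therefore form a Donsker class (van der Vaart and Wellner, 1996, Theorems 2.10.2 and 2.10.3).

The map $t\mapsto\xi_t$ is also $L^2$-continuous on this set. Indeed, $T^t$, $C^t$ and $Y^t$ are Lipschitz in $t$. For fixed $t$, almost surely $T^t$ differs from $0$, from $C^t$ and from all atoms of the law of $Y^t$. So $f_s\to f_t$ almost surely as $s\to t$. The integral in $\xi_t$ is an expectation over an independent uncensored copy of $Y^t$, and converges for the same reason. Bounded convergence gives the continuity.

This proves the local case.

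**2. The tail, under Assumption 2.** Fix $\epsilon>0$ and let $A_n=\{t\in\mathbb R^2:S(t)\ge\epsilon n^{-1/2}\}$. Moving in the direction $(1,1)$ to a point where $S=\epsilon n^{-1/2}$ shows that $(n/\log n)\inf_{A_n}H\to\infty$. By (6.2), with probability tending to one, $1/2\le R_n/R\le2$ for all $t\in A_n$ and $x\le0$. We work on this event.

For $t\in A_n$ write $H=H(t)$ and $L=\log(e/H)$. We have
$$\sqrt n(\Lambda_n-\Lambda)=\mathbb G_nf_t+\sqrt n\int\phi\,dN_n .$$
Now $f_t\le1/H$, and $P(f_t>y)\le1\wedge y^{-1}$ because $R(Y^t)$ is stochastically larger than a uniform variable. Thus (6.2) gives
$$|\mathbb G_nf_t|\le M_n\int_0^{1/H}\sqrt{L/y}\,dy=2M_n\sqrt{L/H}.$$
Also $\sqrt n|\phi|\le M_n\sqrt{2L}\,R_n^{-3/2}$. The same stochastic ordering under $\mathbb P_n$ gives
$$\int R_n^{-3/2}\,dN_n\le\int_0^1\{v\vee(H/2)\}^{-3/2}dv\le3\sqrt{2/H}.$$
Hence $|\Lambda_n-\Lambda|\le8M_n\sqrt{L/(nH)}$, which is $o_P(1)$ uniformly on $A_n$.

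If $\eta$ is small and $0<S(t)\le\eta$, then $G\ge S$ and $L\le3\log(1/S)$. So, with probability tending to one,
$$\sqrt n|\tilde S_n-S|\le16M_n\sqrt{SL/G}\le16M_n\sqrt{3r(\eta)}\qquad\text{on }A_n\cap\{S\le\eta\}.$$
Both $S$ and $\tilde S_n$ are nonnegative and nonincreasing in the direction $(1,1)$. Comparing a point outside $A_n$ with a point on the same line where $S=\epsilon n^{-1/2}$, we get
$$\sup_{S(t)\le\eta}\sqrt n|\tilde S_n(t)-S(t)|\le\epsilon+16M_n\sqrt{3r(\eta)}.$$
The right side is arbitrarily small in probability when $\epsilon$ and $\eta$ are small. Together with part 1 on $\{S\ge\eta/2\}$, this gives asymptotic equicontinuity on $[0,1]^2$ and the pointwise representation. ■

## 6.3 Proof of Lemma 3.3

We adapt the argument of Segers (2012) and Bücher and Volgushev (2013) to functions that need not be monotone. Let $V=S+n^{-1/2}g_n$ and $u_j'=F_j(q_j^V(u_j))$. All remainders below are uniform in $u\in\mathcal U$.

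The function $1-V(\cdot,0)$ is within $o(n^{-1/2})$ of the continuous function $\chi_n=F_1-n^{-1/2}g(\cdot,0)$. We have $\chi_n(0)=0$. In the global case $\chi_n(1)=1$, and in the local case $\chi_n(\tau_1)\to F_1(\tau_1)>a_1$. Approaching $q_1^V(u_1)$ from both sides shows that $\chi_n(q_1^V(u_1))=u_1+o(n^{-1/2})$. By uniform continuity of $\bar g$, and symmetry,
$$\sqrt n(u_1'-u_1)\to\bar g(u_1,0),\qquad\sqrt n(u_2'-u_2)\to\bar g(0,u_2).$$
Moreover,
$$\Phi(V)(u)=\mathfrak C(u')-(u_1'-u_1)-(u_2'-u_2)+n^{-1/2}\bar g(u)+o(n^{-1/2}).$$

Expand $\mathfrak C(u')-\mathfrak C(u)$ one coordinate at a time. If $u_j\in[\epsilon,1-\epsilon]$, use the mean value theorem and the uniform continuity of $\partial_j\mathfrak C$ on compact subsets of its domain. Otherwise use the Lipschitz property of $\mathfrak C$, the bound $0\le\partial_j\mathfrak C\le1$, and the fact that $\bar g(\cdot,0)$ and $\bar g(0,\cdot)$ are small near $0$ and, in the global case, near $1$. Letting $\epsilon\to0$ proves the convergence. The same boundary behaviour shows that $\dot\Phi g$ is continuous. ■

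## 6.4 Proof of Theorem 4.1

Fix $u\in(0,1)^2$ and take $\tau<b$ with $u_j<F_j(\tau_j)$. Define $D_t^\tau$, for $t\le\tau$, and $\psi_u^\tau$ as before, with $\mathcal K_\tau$ in place of $\mathcal K$.

By (3.1), $\xi_t\perp\mathcal B_\tau$. Theorem 3.1 then gives $D_t^\tau\in\mathcal A_\tau$. Since $Y<b$ almost surely, $z_{a\wedge\tau,e}\to z_{a,e}$ as $\tau\uparrow b$, so $\bigcup_\tau\mathcal K_\tau$ is dense in $\mathcal K$. Hence there are centred square integrable functions $h^\tau$ of the stopped lifetimes with
$$\psi_u^\tau=E[h^\tau(T)\mid\mathcal F_\tau]\longrightarrow\psi_u\quad\text{in }L^2.\tag{6.3}$$

Let $X'$ now be the observation generated by $(T',C)$, with $T'$ as in Section 4.1. It is a function of the stopped $X$, of $C$ and of $(V_1,V_2)$. Its stopped version is that of $X$, and $h^\tau(T')=h^\tau(T)$. By (2.1),
$$E[h^\tau(T')\mid X']=\psi_u^\tau.\tag{6.4}$$

**Part 1.** The stopped data have the same law under $F^\tau$ as under $F$. So $\mathcal K_\tau$ and the $\xi_t$ with $t\le\tau$ are unchanged. The two copulas agree on $[0,F_1(\tau_1)]\times[0,F_2(\tau_2)]$.

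By (6.4), $\psi_u^\tau$ belongs to the space $\mathcal A$ of the new model. By (3.2) it is orthogonal to the whole space $\mathcal K$ of that model. It is therefore the influence function of $\hat{\mathfrak C}_n(u)$ under $F^\tau$, by the local case of Theorem 3.4. By (3.4) it is also the efficient influence function there.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) gives $\mathcal R(F^\tau)\ge E\ell(\mathbb W\psi^\tau)$ for every estimator. Since $\hat{\mathfrak C}_n$ is regular, it attains equality, and it has $\mathcal R(F)=E\ell(\mathbb Z)$. Now let $\tau\uparrow b$ and use (6.3).

**Part 2.** By (3.4) and the convolution theorem, it suffices to show that $\psi_u\in\mathcal A$.

For (b) and (c) we find $v_\tau\in\mathcal A$, bounded in $L^2$, with $E[v_\tau\mid\mathcal F_\tau]=\psi_u^\tau$. As $\bigcup_\tau L^2(\mathcal F_\tau)$ is dense among the square integrable functions of $X$, (6.3) then shows that $v_\tau\to\psi_u$ weakly. This is enough, since $\mathcal A$ is weakly closed.

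Under (b), take $v_\tau=E[h^\tau(T)\mid X]$. By (2.1) it equals $\psi_u^\tau$ on $\{C\le\tau\}$. Using $G(\tau)\|h^\tau\|^2\le\|\psi_u^\tau\|^2$, we get
$$\|v_\tau\|^2\le\|\psi_u^\tau\|^2+P(C\not\le\tau)\|h^\tau\|^2\le(1+K)\|\psi_u^\tau\|^2 .$$

Under (c), take $v_\tau=E[(h^\tau\,dF^\tau/dF)(T)\mid X]$. For a square integrable $w(X)$, (6.4) gives
$$\langle v_\tau,w\rangle=E[h^\tau(T')w(X')]=E[\psi_u^\tau\,w(X')].$$
This is at most $\sqrt K\|\psi_u^\tau\|\,\|w\|$. It equals $\langle\psi_u^\tau,w\rangle$ when $w$ is $\mathcal F_\tau$-measurable.

Under (a), let $E_c$ denote conditional expectation under $F$ given $T$ stopped at $c$. Let $d_c(T)$ be the value of $\psi_u$ when $C=c$. By (6.3), along a sequence $\tau\uparrow b$ we have $E_{c\wedge\tau}h^\tau\to d_c$ in $L^2(F)$, for all $c$ in a totally ordered set of full measure.

For $c\le c'$ in this set and any $s<b$,
$$E_{c\wedge s}d_{c'}=\lim_\tau E_{c\wedge s}h^\tau=E_{c\wedge s}d_c .$$
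Letting $s\uparrow b$ gives $E_cd_{c'}=d_c$. Thus, on $\{C=c\}$, the variable $E[d_{c'}(T)\mid X]\in\mathcal A$ equals $d_c$ if $c\le c'$, and $E_{c'}d_c$ if $c\ge c'$. Consequently
$$\|\psi_u-E[d_{c'}(T)\mid X]\|^2\le E[\psi_u^2;C\not\le c'].$$
The right side tends to zero along a suitable sequence of points $c'$ in the ordered set.

**Part 3.** On $\{\delta_1=\delta_2=1\}$ we have $\psi_u^\tau=h^\tau(T)$. By (6.3), $h^\tau$ is Cauchy in $L^2(G\,dF)$. Since $\int dF/G<\infty$, the Cauchy–Schwarz inequality shows that it converges in $L^1(F)$, to a centred function $h_u$. Then $\psi_u=E[h_u(T)\mid X]$, and $\psi_u=h_u(T)$ on $\{\delta_1=\delta_2=1\}$.

By (2.1), every bounded $w(X,C)$ satisfies $\langle\psi_{u'},w\rangle=E\{h_{u'}(T)E[w\mid T]\}$. In particular $\psi_{u'}\perp w_u$. Also $\psi_u$ differs from the bounded function $(\dot\Phi\xi)(u)$ by an element of $\mathcal K$. That element is orthogonal to $\psi_{u'}$ and has mean zero given $T$. Therefore
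$$\langle\psi_{u'},\psi_u\rangle=E\{h_{u'}(T)E[\psi_u\mid T]\}=E[h_{u'}(T)f_u(T)]=\langle\psi_{u'},\zeta_u\rangle.\tag{6.5}$$
Hence $\langle\zeta_u,\zeta_{u'}\rangle-\langle\psi_u,\psi_{u'}\rangle=\langle\zeta_u-\psi_u,\zeta_{u'}-\psi_{u'}\rangle$, which is a positive semidefinite kernel. ■

# References

Alexander, K. S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields*, 75:379–423.

Bladt, M. (2026). Statistics of multivariate extremes under random censoring. arXiv:2609.37904.

Bücher, A. and Volgushev, S. (2013). Empirical and sequential empirical copula processes under serial dependence. *J. Multivariate Anal.*, 119:61–70.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, 34:305–334.

Dabrowska, D. M. (1988). Kaplan–Meier estimate on the plane. *Ann. Statist.*, 16:1475–1489.

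Dai, H. and Fu, B. (2012). A polar coordinate transformation for estimating bivariate survival functions with randomly censored and truncated data. *J. Statist. Plann. Inference*, 142:248–262.

Deheuvels, P. (1979). La fonction de dépendance empirique et ses propriétés. *Acad. Roy. Belg. Bull. Cl. Sci.*, 65:274–292.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.*, 18:38–62.

Ertefaie, A., Li, Y., and van der Laan, M. J. (2026). Nonparametric estimation of the bivariate survival function under right censoring. arXiv:2612.23427.

Fermanian, J.-D., Radulović, D., and Wegkamp, M. (2004). Weak convergence of empirical copula processes. *Bernoulli*, 10:847–860.

Geerdens, C., Janssen, P., and Veraverbeke, N. (2016). Large sample properties of nonparametric copula estimators under bivariate censoring. *Statistics*, 50:1036–1055.

Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika*, 52:203–223.

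Gill, R. D., van der Laan, M. J., and Wellner, J. A. (1995). Inefficient estimators of the bivariate survival function for three models. *Ann. Inst. H. Poincaré Probab. Statist.*, 31:545–597.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 34:1143–1216.

Gribkova, S. and Lopez, O. (2015). Non-parametric copula estimation under bivariate censoring. *Scand. J. Stat.*, 42:925–946. Numbering refers to the preprint of April 24, 2013.

Gribkova, S., Lopez, O., and Saint-Pierre, P. (2013). A simplified model for studying bivariate mortality under right-censoring. *J. Multivariate Anal.*, 115:181–192.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lopez, O. and Saint-Pierre, P. (2012). Bivariate censored regression relying on a new estimator of the joint distribution function. *J. Statist. Plann. Inference*, 142:2440–2453.

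Oakes, D. (1982). A concordance test for independence in the presence of censoring. *Biometrics*, 38:451–455.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Pruitt, R. C. (1993). Identifiability of bivariate survival curves from censored data. *J. Amer. Statist. Assoc.*, 88:573–579.

Quale, C. M., van der Laan, M. J., and Robins, J. M. (2006). Locally efficient estimation with bivariate right-censored data. *J. Amer. Statist. Assoc.*, 101:1076–1084.

Sancetta, A. and Satchell, S. (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory*, 20:535–562.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli*, 18:764–782.

Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scand. J. Statist.*, 23:461–471.

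van der Laan, M. J. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. *Ann. Statist.*, 24:596–627.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
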